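# Sketched Krylov methods and rank-one modified matrices: A short proof of the divided difference formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching changes the Hessenberg matrix of the Arnoldi method only in its last column. Palitta, Schweitzer and Simoncini expressed the effect of such a change on a matrix function through divided differences, and based their analysis of sketched approximations to $f(A)b$ on these formulas. We give a short proof of the formulas in their full generality. After splitting the first unit vector into eigenvectors, we multiply each eigenvalue equation by a difference quotient and read off the last entry of one vector. No contour integrals, resolvents, determinants or interpolating polynomials are needed, nor the Cayley–Hamilton theorem. The bound on the distance between the sketched and full Arnoldi approximations follows as a rigorous inequality.

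## 1 Introduction

Randomized sketching has become an established way of reducing the cost of orthogonalization in Krylov methods for $f(A)b$, the action of a matrix function on a vector [1, 2]. Its effect on the projected problem is easy to describe: in a common basis, the sketched and unsketched Hessenberg matrices differ only in their last column [3]. Modifications of this kind also appear in more recent algorithms [4, 5, 6]. To compare the methods, one therefore has to compare $f(M+ve_d^T)e_1$ with $f(M)e_1$ for a $d\times d$ matrix $M$.

The main theorem of Palitta, Schweitzer and Simoncini (Theorem 4.2 in [3]) does this exactly. If $M$ is upper Hessenberg and $M+ve_d^T$ has simple eigenvalues $\lambda_1,\dots,\lambda_d$, then

$$
f(M+ve_d^T)e_1-f(M)e_1=\Big(\prod_{j=1}^{d-1}M_{j+1,j}\Big)\,f[M,\lambda_1,\dots,\lambda_d]\,v .
$$

A companion result (Theorem 4.1 in [3]) treats general $M$. Their proofs integrate a difference of resolvents and compute a corner entry of one resolvent by the Cayley–Hamilton theorem. The shortest alternative we know adapts an interpolation argument of Eiermann and Ernst [7], and it covers only the Hessenberg case.

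In this note we obtain both theorems directly from the eigenvalue equation, in a few lines each (Theorems 3.1 and 3.2). The statements are due to [3], and the two steps of the argument have classical antecedents, credited in Remark 1. Our contribution is the observation that these two steps suffice. Remark 2 compares the result with the earlier proofs.

Section 2 collects definitions, and section 3 contains the proofs. In section 4 we apply the formulas to the sketched Arnoldi approximation, and section 5 concludes. Multiple eigenvalues, which Theorem 4.2 in [3] excludes, are treated in Appendix A.

We write $e_j$ for the $j$th unit vector, $\|\cdot\|$ for the Euclidean and spectral norms, $B^\dagger$ for the pseudoinverse of $B$, and $F(B)=\{x^*Bx:\|x\|=1\}$ for its field of values. Empty products equal one. Arithmetic is exact.

## 2 Background material

The proofs of the two theorems rely only on section 2.1. Section 2.2 sets the notation for the application.

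### 2.1 Matrix functions and divided differences

Let $f$ be analytic on an open set containing the eigenvalues and nodes under consideration. This is the sense in which $f$ is "defined in a region" in [3], where Cauchy's formula is applied to it. We use two elementary rules; see Chapter 1 of [8]. Evaluation at a matrix $B$ respects sums and products of functions, and $Bx=\lambda x$ implies $f(B)x=f(\lambda)x$.

The divided difference $f[z,\lambda]=(f(z)-f(\lambda))/(z-\lambda)$, with $f[\lambda,\lambda]=f'(\lambda)$, is analytic in $z$. Evaluating $f[z,\lambda](\lambda-z)=f(\lambda)-f(z)$ at a matrix $M$ gives

$$
f[M,\lambda]\,(\lambda I-M)=f(\lambda)I-f(M), \tag{1}
$$

whether or not $\lambda$ is an eigenvalue of $M$.

Higher divided differences are obtained by repeating this operation. At distinct nodes they have the familiar explicit form [9]

$$
f[z_0,\dots,z_d]=\sum_{i=0}^d\frac{f(z_i)}{\prod_{j\ne i}(z_i-z_j)} .
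$$

For $d\ge1$, subtracting the constant $f(z_0)$ from $f$ leaves the left side unchanged and removes the term $i=0$. Hence, for distinct $\lambda_1,\dots,\lambda_d$,

$$
f[z,\lambda_1,\dots,\lambda_d]=\sum_{i=1}^d\frac{f[z,\lambda_i]}{\omega'(\lambda_i)},\qquad \omega(z)=\prod_{j=1}^d(z-\lambda_j), \tag{2}
$$

first for $z$ different from the nodes and then, by continuity, at the nodes. The value of this function of $z$ at $M$ is denoted by $f[M,\lambda_1,\dots,\lambda_d]$.

### 2.2 The full, truncated and sketched Arnoldi approximations

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, and suppose that $\mathcal K_{d+1}=\operatorname{span}\{b,Ab,\dots,A^db\}$ has dimension $d+1$. The Arnoldi process, with full or truncated orthogonalization, produces a nested basis $[U_d,u_{d+1}]$ of $\mathcal K_{d+1}$ with $U_de_1=b/\|b\|$ and

$$
AU_d=U_dH_d+h_{d+1,d}\,u_{d+1}e_d^T, \tag{3}
$$

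where $H_d=(h_{i,j})$ is upper Hessenberg and all $h_{j+1,j}$ are positive. The associated approximation to $f(A)b$ is $f_d=U_df(H_d)e_1\|b\|$. When the basis is orthonormal, this is the full Arnoldi (FOM) approximation $f_d^{\rm FOM}$.

Let $S\in\mathbb R^{s\times n}$ be an $\varepsilon$-subspace embedding for $\mathcal K_{d+1}$ with $0\le\varepsilon<1$, that is,

$$
|\langle Sx,Sy\rangle-\langle x,y\rangle|\le\varepsilon\|x\|\,\|y\|\qquad\text{for all }x,y\in\mathcal K_{d+1}. \tag{4}
$$

The sketched approximation of [2] is

$$
f_d^{\rm SK}=U_d\,f\big((SU_d)^\dagger SAU_d\big)(SU_d)^\dagger Sb. \tag{5}
$$

It does not depend on the choice of basis, because $SU_d$ has full column rank and so $(SU_dR)^\dagger=R^{-1}(SU_d)^\dagger$ for nonsingular $R$.

## 3 Functions of a matrix with modified last column

Let $M\in\mathbb C^{d\times d}$, $v\in\mathbb C^d$ and $N=M+ve_d^T$. Throughout this section, $f$ is analytic on an open set containing the eigenvalues of $M$ and $N$. The first result needs no structure in $M$.

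**Theorem 3.1** (Theorem 4.1 in [3]). *Let $N=X\operatorname{diag}(\lambda_1,\dots,\lambda_d)X^{-1}$, and put $\alpha_i=e_d^TXe_i$ and $\beta_i=e_i^TX^{-1}e_1$. Then*

$$
f(N)e_1-f(M)e_1=\sum_{i=1}^d\alpha_i\beta_i\,f[M,\lambda_i]\,v. \tag{6}
$$

*Proof.* The vectors $x_i=\beta_iXe_i$ satisfy

$$
e_1=x_1+\dots+x_d,\qquad Nx_i=\lambda_ix_i,\qquad e_d^Tx_i=\alpha_i\beta_i. \tag{7}
$$

Since $N=M+ve_d^T$, the eigenvalue equation reads $(\lambda_iI-M)x_i=\alpha_i\beta_i\,v$. Multiplying it by $f[M,\lambda_i]$ and using (1), we get

$$
f(\lambda_i)x_i-f(M)x_i=\alpha_i\beta_i\,f[M,\lambda_i]\,v .
$$

As $f(\lambda_i)x_i=f(N)x_i$, summation over $i$ gives (6). ∎

For a Hessenberg matrix, the same splitting of $e_1$ determines the weights $\alpha_i\beta_i$. This yields the main theorem.

**Theorem 3.2** (Theorem 4.2 in [3]). *Let $M$ be upper Hessenberg and put $\mathbf m_d=\prod_{j=1}^{d-1}M_{j+1,j}$. Suppose that the eigenvalues $\lambda_1,\dots,\lambda_d$ of $N$ are simple, and let $\omega(z)=\prod_{j=1}^d(z-\lambda_j)$. Then*

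$$
f(N)e_1-f(M)e_1=\mathbf m_d\sum_{i=1}^d\frac{f[M,\lambda_i]\,v}{\omega'(\lambda_i)}=\mathbf m_d\,f[M,\lambda_1,\dots,\lambda_d]\,v. \tag{8}
$$

*Proof.* The matrix $N$ is diagonalizable, and (7) gives

$$
\prod_{j\ne i}(N-\lambda_jI)\,e_1=\omega'(\lambda_i)\,x_i. \tag{9}
$$

The first $d-1$ columns of $N$ are those of the Hessenberg matrix $M$. So if a vector $y$ vanishes below position $k<d$, then $(N-\lambda I)y$ vanishes below position $k+1$, and its entry in that position is $M_{k+1,k}\,e_k^Ty$. The left side of (9) has $d-1$ such factors, so its last entry is $\mathbf m_d$. Comparing last entries in (9) therefore gives

$$
\mathbf m_d=\omega'(\lambda_i)\,\alpha_i\beta_i. \tag{10}
$$

Inserting this into (6) proves the first equality in (8). The second is (2). ∎

This completes the proof of both theorems. The matrix $M$ may be defective, may have zero subdiagonal entries, and may share eigenvalues with $N$.

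*Remark 1.* The step used for Theorem 3.1 is a one-sided form of the Löwner and Daleckii–Krein description of perturbed matrix functions by divided differences; see Chapter V of [10], and [11] for pairs of diagonalizable matrices. A Lanczos error formula of the same shape as (6) is due to Ilić, Turner and Simpson [12], whose argument is the model for the proof in [3]. Relation (10) is classical for symmetric tridiagonal matrices (Chapter 7 of [13]) and is known for Hessenberg matrices [14]. In [3] it is deduced at the end, by comparing the two theorems. Here it is read off from (9) and used to pass from the first theorem to the second.

*Remark 2.* We know of two earlier routes to (8).

The first is that of Appendix B in [3]. It applies Cauchy's formula and a resolvent identity, and evaluates $e_d^T(zI-N)^{-1}e_1$ through the Cayley–Hamilton theorem and a determinant. It then expands $1/\omega$ in partial fractions and identifies the resulting integrals as divided differences. The corner entry can be found more quickly from the adjugate, as is done for the Lanczos method in [15], but the other steps remain.

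The second, shorter route is the argument for the Arnoldi error in [7]; see also [16] and section 3.1 of [6]. It carries over to the present setting as follows. One writes $f=p+\omega\,f[\cdot,\lambda_1,\dots,\lambda_d]$, where $p$ is the interpolating polynomial. One proves by induction the analogue of a lemma of Paige, Parlett and van der Vorst [17], namely $q(N)e_1-q(M)e_1=q_d\,\mathbf m_dv$ for all polynomials $q(z)=q_0+\dots+q_dz^d$. One then applies this lemma to both $p$ and $\omega$, together with $f(N)=p(N)$ and $\omega(N)=0$. This permits multiple eigenvalues. It does not give Theorem 3.1, however, because the lemma fails for general $M$.

The proof above needs neither the interpolant and its remainder nor the lemma. It relates $M$ and $N$ only through one linear equation, and it uses the Hessenberg structure only to evaluate a single entry. It delivers (6), (10) and both forms of (8) at once.

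## 4 Distance from the FOM approximation

We now derive the consequences for sketching. The following proposition combines the sketched Arnoldi relation (Proposition 3.1 in [3]) with Theorem 3.2.

**Proposition 4.1.** *In the setting of section 2.2, let $c=(SU_d)^\dagger Su_{d+1}$ and $w=S(u_{d+1}-U_dc)$. Then $w\perp\operatorname{range}(SU_d)$ and*

$$
SAU_d=SU_dN+h_{d+1,d}\,we_d^T,\qquad N=H_d+h_{d+1,d}\,ce_d^T. \tag{11}
$$

*If $f$ is analytic near the eigenvalues of $H_d$ and the eigenvalues $\lambda_1,\dots,\lambda_d$ of $N$, then*

$$
f_d^{\rm SK}-f_d=\|b\|\Big(\prod_{j=1}^{d}h_{j+1,j}\Big)\,U_d\,f[H_d,\lambda_1,\dots,\lambda_d]\,c. \tag{12}
$$

*Proof.* The vector $w$ is a least squares residual, hence orthogonal to the range of $SU_d$. Multiplying (3) by $S$ and substituting $Su_{d+1}=SU_dc+w$ gives (11). Thus $(SU_d)^\dagger SAU_d=N$, and (5) becomes $f_d^{\rm SK}=U_df(N)e_1\|b\|$. Now apply Theorem 3.2 with $M=H_d$ and $v=h_{d+1,d}\,c$, or Proposition A.1 if $N$ has multiple eigenvalues. ∎

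As in [3], two published estimates turn this identity into a bound. The Crouzeix–Palencia theorem [18] states that

$$
\|g(B)\|\le(1+\sqrt2)\max_{z\in F(B)}|g(z)| \tag{13}
$$

for $g$ analytic near $F(B)$. The Genocchi–Hermite formula [9] implies that

$$
|f[z_0,\dots,z_d]|\le\frac1{d!}\max_{z\in D}|f^{(d)}(z)| \tag{14}
$$

for $f$ analytic near a compact convex set $D$ containing $z_0,\dots,z_d$.

**Corollary 4.2.** *Let the basis in (3) be orthonormal, and let $\lambda_1,\dots,\lambda_d$ be as in Proposition 4.1. Let $f$ be analytic near a compact convex set $D$ containing $F(H_d)$ and $\lambda_1,\dots,\lambda_d$. Then*

$$
\|f_d^{\rm SK}-f_d^{\rm FOM}\|\le(1+\sqrt2)\,\frac{\varepsilon}{\sqrt{1-\varepsilon^2}}\,\|b\|\,\frac{\prod_{j=1}^dh_{j+1,j}}{d!}\,\max_{z\in D}|f^{(d)}(z)|. \tag{15}
$$

*Proof.* Put $x=U_dc$ and $y=u_{d+1}-x$. Then $\langle Sx,Sy\rangle=0$ by Proposition 4.1. Orthonormality gives $\|x\|=\|c\|$, $\|y\|^2=1+\|c\|^2$ and $\langle x,y\rangle=-\|c\|^2$. Hence (4) yields
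$$
\|c\|^2\le\varepsilon\|c\|\sqrt{1+\|c\|^2},
$$
so that $\|c\|\le\varepsilon/\sqrt{1-\varepsilon^2}$. Take norms in (12), apply (13) to $g=f[\cdot,\lambda_1,\dots,\lambda_d]$ and $B=H_d$, and bound $|g|$ by (14). ∎

Corollary 5.4 in [3] is an approximate version of (15). It has $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$ in place of the smaller factor $\varepsilon/\sqrt{1-\varepsilon^2}$, and it treats a ratio of QR coefficients as being close to one. That ratio does not arise in the orthonormal basis. The estimate for $\|c\|$ is a form of Wielandt's inequality; see section 7.4 of [19].

## 5 Conclusions

The divided difference formulas of [3] are consequences of the eigenvalue equation of the modified matrix. Multiplying that equation by $f[M,\lambda_i]$ gives the formula for general $M$, and the last entry of (9) gives the weights in the Hessenberg case. The comparison of the sketched approximation with its full and truncated counterparts then follows by substitution.

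## Appendix A. Multiple eigenvalues

The following extension is not needed for section 3. It frees section 4 from any assumption on the multiplicities. When the computation in Theorem 3.1 is applied to a vector that is not an eigenvector, it leaves a remainder of the same form, so it can be repeated. The resulting recursion is a variant of the error expansions of Saad [20] and of Jia and Lv [21].

**Proposition A.1.** *Let $M$ be upper Hessenberg, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $N=M+ve_d^T$, counted with algebraic multiplicity. If $f$ is analytic near the eigenvalues of $M$ and $N$, then*

$$
f(N)e_1-f(M)e_1=\mathbf m_d\,f[M,\lambda_1,\dots,\lambda_d]\,v .
$$

*Proof.* Put $g_0=f$ and $y_0=e_1$. For $1\le k\le d$ let
$$
g_k(z)=g_{k-1}[z,\lambda_k]=f[z,\lambda_1,\dots,\lambda_k],\qquad y_k=(N-\lambda_kI)y_{k-1},
$$
and for $0\le k\le d$ let $E_k=(g_k(N)-g_k(M))y_k$. Applying (1) to $g_{k-1}$, at $N$ and at $M$, gives

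$$
\begin{aligned}
E_{k-1}&=g_k(N)(N-\lambda_kI)y_{k-1}-g_k(M)(M-\lambda_kI)y_{k-1}\\
&=E_k+(e_d^Ty_{k-1})\,g_k(M)\,v .
\end{aligned}
$$

By the observation following (9), $e_d^Ty_{k-1}$ is zero for $k<d$ and equals $\mathbf m_d$ for $k=d$. By the Cayley–Hamilton theorem, $y_d=0$ and so $E_d=0$. Therefore $E_0=\mathbf m_d\,g_d(M)v$, as claimed. ∎
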